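\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\begin{document}

\title{On the Exact Capacity of Almost All High-SNR Half-Duplex Diamond Channels with Fixed Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian diamond channel with two non-interfering, single-antenna, half-duplex relays whose schedule is fixed in advance. Its capacity is known when the link capacities have the same product in both hops, and is otherwise known to within 0.71 bit. Let $C_{\min}$ and $C_{\max}$ be the smallest and largest link capacities in nats. Under a per-state power constraint, we find the capacity exactly whenever $C_{\min}\ge3\sqrt{C_{\max}}$, unless the first hop has the smaller product and its two link capacities differ by less than $\ln C_{\max}$. This covers all but a fraction $O(T^{-1/2})$ of the link capacity vectors in $(0,T]^4$. Under average power constraints, we find the capacity for SNRs proportional to $P^{\alpha_{ij}}$, for almost every positive exponent vector and all large $P$. The main tool is a strong entropy power inequality that remains tight for discrete codebooks.
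\end{abstract}

\section{Introduction}

A \emph{half-duplex} relay has to divide its time between listening and transmitting. Two such relays can share the work, which leads to the half-duplex form of the \emph{diamond channel} of Schein and Gallager \cite{SG}. Xue and Sandhu \cite{XS} showed that successive relaying, in which the relays alternate, is optimal for certain symmetric gains. Bagheri, Motahari and Khandani \cite{BMK08} extended this to all channels for which
\[
\Delta=C_{01}C_{02}-C_{13}C_{23}
\]
is zero, where $C_{ij}$ are the link capacities. Such channels form only a hypersurface. For the others, the same authors added a third state to the schedule and came within 0.71 bit of the capacity \cite{BMK14}.

Exact results below the cut-set bound are known for diamonds in which some links are noiseless. Kang, Liu and Chong \cite{KLC} and Saeedi Bidokhti and Kramer \cite{SK} treated a noiseless first hop, using the correlated codebooks of \cite{TK} and a converse technique of Ozarow \cite{Oz}. Kang and Ulukus \cite{KU} treated a discrete diamond with a noiseless second hop, in which one relay sees the input itself. When both relays have independent Gaussian noise, the upper bounds of \cite{WOPS,GLL} improve on the cut-set bound but in general do not meet the known achievable rates.

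In this paper, we determine the capacity on both sides of the surface $\Delta=0$, for all but a vanishing fraction of channels at high SNR. For $\Delta<0$, successive relaying is supplemented by a state in which the stronger relay decodes and the weaker relay compresses. For $\Delta>0$, it is supplemented by a state in which the relays send correlated codewords. Theorem~\ref{thm:explicit} gives explicit conditions for optimality under a per-state power constraint, and Theorem~\ref{thm:main} shows that almost all high-SNR channels meet them. Theorem~\ref{thm:avg} treats average power constraints for generic SNR exponents. The schedule is fixed throughout. A strip of channels with $\Delta<0$ and $|C_{01}-C_{02}|<\ln C_{\max}$ remains open, and Proposition~\ref{prop:strip} shows that our formula does fail on a strip of nearly this width.

The main difficulty is the converse for $\Delta<0$. One has to show that no structure in the codebook helps the weaker relay to compress. Courtade's strong entropy power inequality \cite{Co} bounds such compression in terms of the differential entropy of the input, which is $-\infty$ for a codebook. Theorem~\ref{thm:ext} replaces this entropy by the information that the input conveys to a sufficiently stronger receiver. The converse for $\Delta>0$ adapts the method of \cite{KLC,SK}.

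\subsection{Notations}
Logarithms are natural and rates are in nats. Vectors are in boldface, and $D(\cdot\|\cdot)$ is relative entropy. For random vectors in $\mathbb R^m$ we write $\langle\bV,\bV'\rangle=\frac1m\E[\bV\cdot\bV']$ and $\|\bV\|^2=\langle\bV,\bV\rangle$. The conditional entropy power is $N(\bV|U)=\frac1{2\pi e}e^{2h(\bV|U)/m}$. For $r\ge0$, let
\[
\psi_S(r)=\ln\frac{1+S}{1+Se^{-r}}.
\]
If the output of a complex Gaussian channel with SNR $S$ and Gaussian input is described at rate $r$ through a Gaussian test channel, the description carries $\psi_S(r)$ nats about the input.

\section{Transmission Model}

The source, the two relays and the destination are nodes $0,1,2,3$. As in \cite{BMK08}, there is no direct link and no link between the relays. The gains are constant and known, so their phases can be removed. A listening relay $i$ and the destination receive
\[
Y_i=\sqrt{S_{0i}}\,X_0+Z_i,\qquad Y_3=\sqrt{S_{13}}\,X_1+\sqrt{S_{23}}\,X_2+Z_3,
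\]
where $S_{ij}>0$, the noises are independent $\mathcal{CN}(0,1)$, and $X_i=0$ while relay $i$ listens. A transmitting relay receives nothing, and its input is an arbitrary function of its past observations.

A code has $n$ slots, of which $n_k$ are in state $k$ of Table~\ref{tab}. The schedule is part of the code design, but depends on neither the message $W$ nor the noise. Under the \emph{per-state} constraint of \cite{BMK08}, each node has expected power at most one, averaged over the slots of each state. The capacity is then denoted by $C$. Under the \emph{average} constraint, the power is averaged over all $n$ slots, and the capacity is denoted by $C_{\rm av}$.

\begin{table}[h]
\caption{States of the Relays.}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
State & 1 & 2 & 3 & 4\\\hline
Relay 1 & listens & transmits & listens & transmits\\\hline
Relay 2 & listens & listens & transmits & transmits\\\hline
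\end{tabular}
\end{table}

We put $C_{ij}=\ln(1+S_{ij})$ and abbreviate
\[
a=C_{01},\quad b=C_{02},\quad c=C_{13},\quad d=C_{23},\qquad \Delta=ab-cd.
\]
The smallest and largest of $a,b,c,d$ are $C_{\min}$ and $C_{\max}$. Exchanging the relays swaps $a$ with $b$ and $c$ with $d$.

The next three sections give the upper bounds, the achievable rates, and the conditions under which they meet.

\section{Upper Bounds}

The cut-set bound of \cite{BMK08} is the maximum over time fractions $t_1,\dots,t_4$ of
\begin{equation}\label{eq:cut}
\min\left\{\begin{array}{ll}
t_1C_{012}+t_2b+t_3a, & t_1b+t_2(b+c)+t_4c,\\
t_1a+t_3(a+d)+t_4d, & t_2c+t_3d+t_4C_{123}\end{array}\right\},
\end{equation}
where $C_{012}=\ln(1+S_{01}+S_{02})$ and $C_{123}=\ln(1+(\sqrt{S_{13}}+\sqrt{S_{23}})^2)$.

We work with dual variables. A nat entering relay $i$ has \emph{price} $p_i$, and a nat leaving it has price $q_i=1-p_i$. Our bounds have the form
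\begin{equation}\label{eq:form}
I(W;\bY_3)\le\sum_{k=1}^4n_kv_k,\qquad v_2=p_2b+q_1c,\quad v_3=p_1a+q_2d,
\end{equation}
which gives $C\le\max_kv_k$ by Fano's inequality.

\subsection{Two Information Inequalities}

The first inequality will show that the stronger relay should decode. Reverse hypercontractivity was introduced into relay converses by Liu and \"Ozg\"ur \cite{LO}, and related Gaussian bounds appear in \cite{EGN}.

\begin{lem}\label{lem:rh}
Let $\bX\in\mathbb R^m$ have a finite second moment. Let $\bY_1,\bY_2$ be observations of $\bX$ in independent white Gaussian noises of variances $\alpha<1$ and $1$. If $M$ is a randomized function of $\bY_1$, then
\[
I(\bX;M,\bY_2)\le I(\bX;\bY_1)+\frac{\alpha}{1-\alpha}I(\bY_1;M|\bX).
\]
\end{lem}
\begin{IEEEproof}
Assume that the right side is finite. Borell's inequality \cite{Bo} states that, for $f\ge0$ and jointly Gaussian standard vectors $\mathbf G,\mathbf G'$ with correlation $\sqrt\alpha$,
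\[
\E\ln\E[f(\mathbf G)|\mathbf G']\ge\frac1{1-\alpha}\ln\E f(\mathbf G)^{1-\alpha}.
\]
Let $P$ be the density of $\mathcal N(\mathbf x,\alpha I)$, let $Q$ be any density, and let a prime denote convolution with $\mathcal N(0,(1-\alpha)I)$. A sample of $P$ and its noisy version have correlation $\sqrt\alpha$, and the conditional mean of $Q/P$ given the noisy version is $Q'/P'$. Hence, for every density $F$,
\[
D(P'\|Q')\le-\frac1{1-\alpha}\ln\int P^\alpha Q^{1-\alpha}\le D(F\|Q)+\frac\alpha{1-\alpha}D(F\|P),
\]
where the second step is Jensen's inequality. Take for $F$ and $Q$ the densities of $\bY_1$ given $(\bX,M)$ and given $M$. Averaging gives
\[
I(\bX;\bY_2|M)\le I(\bX;\bY_1|M)+\frac{\alpha}{1-\alpha}I(\bY_1;M|\bX).
\]
Now add $I(\bX;M)$ to both sides.
\end{IEEEproof}

The second inequality will show that the weaker relay should use a Gaussian quantizer.

\begin{thm}\label{thm:ext}
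Let $(U,\bX)$ be jointly distributed, with $\bX\in\mathbb R^m$ and $\|\bX\|^2\le S$. Let $\bV_u=\bX+\mathbf B_u$, where $\mathbf B$ is an independent standard Brownian motion, and let $M$ be a randomized function of $(\bV_1,U)$. Fix $0<u_0<1$ and put $L=\ln\frac{1+S/u_0}{1+S}$. If
\begin{equation}\label{eq:cond}
0<\lambda<\nu\quad\text{and}\quad L^2\nu(\nu-\lambda)\ge8(\nu+2),
\end{equation}
then
\begin{multline}\label{eq:ext}
\frac2m\big[\nu I(\bX;\bV_{u_0}|U)+I(\bX;M|U)-\lambda I(\bV_1;M|U)\big]\\
\le\nu\ln(1+S/u_0)+\max_{r\ge0}\,[\psi_S(r)-\lambda r].
\end{multline}
\end{thm}

A white Gaussian input and a Gaussian test channel attain equality. The proof applies Courtade's inequality to the smoothed input $\bV_u$, recovers the resulting loss by a transport argument, and then chooses $u$.

\begin{IEEEproof}
We may assume that $M$ takes finitely many values, since quantizing $M$ approximates $I(\bX;M|U)$ and does not increase $I(\bV_1;M|U)$. By continuity, we may also assume that its probabilities given $(\bV_1,U)$ are bounded away from zero. Its posterior $\phi_u$ given $(\bV_u,U)$ is then bounded away from zero and, for $u<1$, smooth in $\bV_u$ with bounded derivatives. Define
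\[
i(u)=\frac2mI(\bV_u;M|U),\qquad \delta(u)=\ln\frac{S+u}{N(\bV_u|U)}\ge0,\qquad
x(u)=\frac1{N(\bV_u|M,U)}=\frac{e^{i+\delta}}{S+u}.
\]
With $\delta_0=\delta(u_0)$ and $\Gamma=\lambda i(1)+\max_r[\psi_S(r)-\lambda r]$, the claim is
\begin{equation}\label{eq:claim}
i(0)\le\Gamma+\nu\delta_0.
\end{equation}

For $0<u<1$, let $\bs=-\nabla\ln p(\bV_u|U)$ and $\bs_M=-\nabla\ln p(\bV_u|M,U)=\bs-\nabla\ln\phi_u(M)$. Note that $\E[\bs_M|\bV_u,U]=\bs$. Put
\[
k=\|\bs\|^2-\frac1{S+u},\qquad\sigma=\|\bs_M\|^2-x.
\]
De Bruijn's identity, and It\^o's formula for the entropy of the martingale $\phi_u$, give
\begin{equation}\label{eq:deriv}
\delta'=-k,\qquad i'=\|\nabla\ln\phi_u(M)\|^2=\|\bs_M\|^2-\|\bs\|^2=x+\sigma-k-\frac1{S+u}.
\end{equation}
Finally, let
\[
\beta=\frac S{S+u},\qquad\omega=\frac\beta{\beta+ux}\in(0,1),\qquad
z=i-\ln(\beta+ux)=-\ln\frac{Se^{-i}+ue^{\delta}}{S+u}.
\]

\emph{Step 1: an upper bound on $z$.} Given $U$, the chain $\bV_u\to\bV_1\to M$ is Markov and $\bV_1-\bV_u$ is independent Gaussian noise. In this situation, Courtade's inequality \cite[Theorem 2]{Co} states that
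\[
N(\bV_1|U)e^{-i(u)}\ge N(\bV_u|U)e^{-i(1)}+1-u.
\]
Using $N(\bV_1|U)\le S+1$ and $e^\delta\ge1$, we get $e^{-z}\ge(1+Se^{-i(1)-\delta})/(1+S)$. Thus
\begin{equation}\label{eq:step1}
z(u)\le\psi_S\big(i(1)+\delta(u)\big)\le\Gamma+\lambda\delta(u).
\end{equation}

\emph{Step 2: comparison of $i(0)$ with $z$.} We use a triangular transport map, as in Rioul's proof of the entropy power inequality \cite{Ri}. Given $(M,U)$, the vector $\bV_u$ has a smooth positive density. Let $G$ be the Knothe map from this density to $\mathcal N(0,I)$, so that $G_j$ depends on the first $j$ coordinates and increases in the $j$th. Put $\bg=\sqrt x\,G(\bV_u)$. Then $\|\bg\|^2=x$, and the change of variables formula gives $\frac1m\sum_j\E\ln\partial_jg_j=\ln x$. Integration by parts and Jensen's inequality, applied to the convex functions $e^y$ and $\ln(\beta+ue^y)$, yield
\begin{equation}\label{eq:jensen}
\langle\bg,\bs_M\rangle=\frac1m\sum_j\E\,\partial_jg_j\ge x,\qquad
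\frac1m\sum_j\E\ln(\beta+u\,\partial_jg_j)\ge\ln(\beta+ux).
\end{equation}
The integration by parts is justified by a cutoff, since $\bg,\bs_M\in L^2$ and $\partial_jg_j>0$. In particular $\|\bg-\bs_M\|^2\le\sigma$.

Let $\bxi=\bs-\bV_u/(S+u)$. Since $\langle\bV_u,\bs\rangle=1$ and $\|\bV_u\|^2\le S+u$, we have $\|\bxi\|^2\le k$ and $\langle\bxi,\bs_M\rangle=\langle\bxi,\bs\rangle=k$. Hence $k,\sigma\ge0$ and
\[
\langle\bxi,\bg\rangle\le k+\sqrt{k\sigma}.
\]
The Markov property and Tweedie's formula give $\E[\beta\bV_u-\bX|\bV_u,M,U]=u\bxi$. Also $\|\beta\bV_u-\bX\|^2\le\beta u$. Therefore $\mathbf T=\beta\bV_u+u\bg$ satisfies
\[
\|\mathbf T-\bX\|^2\le u\big[\beta+ux+2u(k+\sqrt{k\sigma})\big].
\]
Given $(M,U)$, the map $\bV_u\mapsto\mathbf T$ is triangular and increasing, hence injective. Since $N(\bV_u|\bX,M,U)=ue^{i(0)-i(u)}$, the second part of \eqref{eq:jensen} gives
\[
ue^{i(0)-i(u)}(\beta+ux)^2\le N(\mathbf T|\bX,M,U)\le\|\mathbf T-\bX\|^2.
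\]
Taking logarithms and using $\ln(1+y)\le y$, we obtain
\begin{equation}\label{eq:step2}
i(0)-z\le\frac{2u\omega}{\beta}\big(k+\sqrt{k\sigma}\big).
\end{equation}

\emph{Step 3: the choice of $u$.} Differentiating the last expression for $z$ gives
\[
z'=\omega i'-(1-\omega)\Big(\frac1u-k\Big)+\frac1{S+u}=\omega\sigma+(1-2\omega)k,
\]
where we used \eqref{eq:deriv} and $\omega x=(1-\omega)\beta/u$. Thus $z'+2k\ge\omega(k+\sigma)$. With $y(u)=i(0)-z(u)$, inequality \eqref{eq:step2} now implies
\begin{equation}\label{eq:ode}
\frac\beta u\,y\le\sqrt{8k(2k-y')}.
\end{equation}

Suppose that \eqref{eq:claim} fails. By \eqref{eq:step1},
\[
y>\nu\delta_0-\lambda\delta\ge(\nu-\lambda)\delta_0\quad\text{on }[u_0,1).
\]
Then $k>0$ by \eqref{eq:ode}, so $\delta_0\ge\int_{u_0}^1k\,du>0$. Since $k=-\delta'$,
\[
\int_{u_0}^1\frac{2k}{y^2}\,du\le\int_0^{\delta_0}\frac{2\,d\delta}{(\nu\delta_0-\lambda\delta)^2}=\frac2{\nu(\nu-\lambda)\delta_0},
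\qquad
\int_{u_0}^{u_1}\frac{-y'}{y^2}\,du\le\frac1{(\nu-\lambda)\delta_0}-\frac1{y(u_0)}
\]
for every $u_1<1$. Now divide \eqref{eq:ode} by $y$, note that $\int_{u_0}^1(\beta/u)\,du=L$, and apply the Cauchy--Schwarz inequality:
\[
L^2\le8\int_{u_0}^1k\,du\int_{u_0}^1\frac{2k-y'}{y^2}\,du<\frac{8(\nu+2)}{\nu(\nu-\lambda)}.
\]
This contradicts \eqref{eq:cond}.
\end{IEEEproof}

\subsection{Bounds for the Diamond Channel}

From now on, $\psi=\psi_{S_{02}}$.

\begin{lem}\label{lem:bc}
Let $0<q_2<q_1<1$ and $q_1\ge S_{02}/S_{01}$. Suppose that \eqref{eq:cond} holds with $L=a-b$, $\lambda=q_2/q_1$ and $\nu=p_1/q_1$. Then every code satisfies \eqref{eq:form} with
\[
v_1=p_1a+\max_{r\ge0}\,[q_1\psi(r)-q_2r],\qquad v_4=q_1(c+\ln2)+q_2(d+\ln2).
\]
\end{lem}
\begin{IEEEproof}
In state 4, split $Z_3$ into two independent noises of variance $1/2$, attach one to each relay, and let the destination see the two noisy signals separately. Let $M_i$ be everything that it now receives from relay $i$. The channels producing $M_1$ and $M_2$ carry at most
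\[
K_1=n_2c+n_4(c+\ln2),\qquad K_2=n_3d+n_4(d+\ln2)
\]
nats. Let $\bA_1$ be the observation of relay 1 in state 3, and $\bA_2$ that of relay 2 in state 2.

Regard the source input in state 1, multiplied by $\sqrt{2S_{02}}$, as a real vector $\bX$ of dimension $m=2n_1$. Then $\|\bX\|^2\le S_{02}$, and the rescaled observations $\bY_1,\bY_2$ in that state have noise variances $u_0=S_{02}/S_{01}$ and $1$. Put $w_i=I(\bY_i;M_i|\bX,\bA_i)=I(\bY_i;M_i|W,\bA_i)$. We have
\begin{align}
I(W;M_i)&=I(\bY_i,\bA_i;M_i)-I(\bY_i,\bA_i;M_i|W)\le K_i-w_i,\label{eq:b1}\\
I(W;M_2)&\le n_2b+I(\bX;M_2|\bA_2),\label{eq:b2}\\
I(W;M_1,M_2)&\le n_3a+n_2b+I(\bX;M_1,\bY_2|\bA_1,\bA_2)\nonumber\\
&\le n_3a+n_2b+I(\bX;\bY_1|\bA_2)+\frac{u_0}{1-u_0}w_1.\label{eq:b3}
\end{align}
The last step uses Lemma~\ref{lem:rh} conditionally on $(\bA_1,\bA_2)$, and then $I(\bX;\bY_1|\bA_1,\bA_2)\le I(\bX;\bY_1|\bA_2)$.

Since $M_1$ and $M_2$ are independent given $W$,
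\[
I(W;M_1,M_2)\le p_1I(W;M_1,M_2)+(q_1-q_2)I(W;M_2)+\sum_{i=1}^2q_iI(W;M_i).
\]
Bound the three terms by \eqref{eq:b3}, \eqref{eq:b2} and \eqref{eq:b1}. The coefficient of $w_1$ is nonpositive because $u_0\le q_1$. Also $w_2=I(\bY_2;M_2|\bA_2)-I(\bX;M_2|\bA_2)$. Hence
\[
I(W;\bY_3)\le\sum_{k=2}^4n_kv_k+p_1I(\bX;\bY_1|\bA_2)+q_1I(\bX;M_2|\bA_2)-q_2I(\bY_2;M_2|\bA_2).
\]
By Theorem~\ref{thm:ext} with $U=\bA_2$, the last three terms total at most $n_1v_1$.
\end{IEEEproof}

For $|\rho|<1$, define
\begin{gather*}
P_\rho=S_{13}+S_{23}+2\rho\sqrt{S_{13}S_{23}},\qquad \Sigma_\rho=\ln(1+P_\rho),\\
d_\rho=\ln\big(1+(1-\rho^2)S_{23}\big),\qquad\kappa_\rho=-\ln(1-\rho^2).
\end{gather*}

\begin{lem}\label{lem:mac}
Let $p_1\ge p_2>0$, $p_1+p_2\le1$ and $p_2(1+S_{13}+S_{23})\ge1$. Then every code satisfies \eqref{eq:form} with
\[
v_1=p_1a+p_2b,\qquad v_4=\max_{0\le\rho<1}V(\rho),\qquad V(\rho)=q_1\Sigma_\rho+(p_1-p_2)d_\rho-p_2\kappa_\rho.
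\]
\end{lem}
\begin{IEEEproof}
Let $\bO_i$ be all the observations of relay $i$, and let $\bX_1,\bX_2,\bY$ be the relay inputs and the output in state 4. Since $\bO_1$ and $\bO_2$ are independent given $W$, the quantity $I(W;\bY_3)$ is at most each of
\begin{gather*}
I(\bX_1,\bX_2;\bY)+n_2c+n_3d,\qquad I(W;\bO_1)+I(\bX_2;\bY|\bX_1)+n_3d,\\
I(W;\bO_1)+I(W;\bO_2)-I(\bX_1;\bX_2).
\end{gather*}
Also $I(W;\bO_1)\le(n_1+n_3)a$ and $I(W;\bO_2)\le(n_1+n_2)b$. Averaging the three bounds with weights $q_1$, $p_1-p_2$ and $p_2$ gives $I(W;\bY_3)\le\sum_{k\le3}n_kv_k+\Lambda$, where
\[
\Lambda=q_1I(\bX_1,\bX_2;\bY)+(p_1-p_2)I(\bX_2;\bY|\bX_1)-p_2I(\bX_1;\bX_2).
\]

Since $V'(0)>0$ and $V(1^-)=-\infty$, the maximum of $V$ is attained at some $\rho_*\in(0,1)$. The equation $V'(\rho_*)=0$ implies
\[
\eta:=\frac{(1-\rho_*^2)\sqrt{S_{13}S_{23}}}{\rho_*}\ge\frac{p_2}{q_1}(1+P_{\rho_*})\ge1.
\]
As in \cite{Oz,KLC,SK}, let $\bY'$ be $\bY$ plus independent $\mathcal{CN}(0,\eta-1)$ noise, and use
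\begin{multline}\label{eq:oz}
I(\bX_1;\bX_2)=I(\bX_1,\bX_2;\bY')-I(\bX_1;\bY'|\bX_2)\\-I(\bX_2;\bY'|\bX_1)+I(\bX_1;\bX_2|\bY').
\end{multline}
Drop the last term, and write $I(\bX_1,\bX_2;\bY)-I(\bX_1,\bX_2;\bY')=I(\bX_1,\bX_2;\bY|\bY')$. With $\rho=\mathrm{Re}\,\E[\bX_1^\dagger\bX_2]/n_4$, linear estimation and the Gaussian maximum entropy bound give $\Lambda\le n_4f(\rho)$, where
\[
f(\rho)=(q_1-p_2)\Sigma_\rho+p_2\ln\frac{1+P_\rho}{1+P_\rho/\eta}+(p_1-p_2)d_\rho+p_2\sum_{i=1}^2\ln\Big(1+\frac{(1-\rho^2)S_{i3}}\eta\Big).
\]
Each term is concave on $[-1,1]$. By \eqref{eq:oz}, $f(\rho)-V(\rho)$ equals $p_2I(X_1;X_2|Y')$ for Gaussian inputs with correlation $\rho$. This is nonnegative. It vanishes at $\rho_*$, where the choice of $\eta$ makes the conditional precision matrix diagonal. Thus $f'(\rho_*)=V'(\rho_*)=0$, and concavity gives $f(\rho)\le f(\rho_*)=v_4$.
\end{IEEEproof}

Neither proof requires a node to use the same power in different states. If the powers differ, each $v_k$, and each hypothesis concerning state $k$, is evaluated with the SNRs of that state.

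\section{Achievable Rates under Three-State Relaying}

An \emph{operating point} $(R_0,\ell_1,\ell_2)$ of state 1 means that each slot of this state delivers $R_0$ nats, provided that relay $i$ later forwards $\ell_i$ nats. Its \emph{value} is $R_0-q_1\ell_1-q_2\ell_2$. An operating point of state 4 means that each slot delivers $R_0$ nats, provided that relay $i$ was previously sent $\ell_i$ nats. Its value is $R_0-p_1\ell_1-p_2\ell_2$.

In state 1, with $a\ge b$, we use the points
\begin{equation}\label{eq:bcpt}
\big(a,\ a-\psi(r),\ r\big),\qquad r\ge0.
\end{equation}
The source uses a Gaussian codebook. Relay 1 decodes the message and forwards a random bin index, while relay 2 quantizes its observation at rate $r$. The destination finds the codeword in the bin that is jointly typical with the quantized sequence. This is the scheme of \cite{KU} without its common layer. The largest value of \eqref{eq:bcpt} is the $v_1$ of Lemma~\ref{lem:bc}.

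In state 4, we use the points
\begin{equation}\label{eq:macpt}
\big(\Sigma_\rho,\ \Sigma_\rho-d_\rho,\ d_\rho+\kappa_\rho\big),\qquad0\le\rho<1,
\end{equation}
and their mirror images under exchange of the relays. Indeed, correlated codebooks achieve the point $(I(X_1,X_2;Y_3),I(X_1;Y_3),I(X_2;X_1,Y_3))$ for any input law \cite{TK}, \cite[Theorem 2]{SK}, and \eqref{eq:macpt} is the Gaussian case. Its value is $V(\rho)$. All these points, including the mirror images, satisfy $\ell_1+\ell_2\ge R_0$ and $\ell_1\ge R_0-d$. Hence, if $1>p_1\ge p_2\ge0$, their values satisfy
\begin{equation}\label{eq:star}
v<q_1C_{123}+(p_1-p_2)d.
\end{equation}

We call prices \emph{balanced at level $\tau$} if $v_2=v_3=\tau$.

\begin{lem}\label{lem:sched}
Take an operating point of state 1 if $\Delta<0$, and of state 4 if $\Delta>0$. Use that state and states 2 and 3 for fractions of time in the ratio
\[
t:t_2:t_3=|\Delta|:(d\ell_1+a\ell_2):(b\ell_1+c\ell_2).
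\]
Then the rate $R=tR_0+t_2b+t_3a$ is achievable if $\Delta<0$, and the rate $R=tR_0+t_2c+t_3d$ is achievable if $\Delta>0$. For any real prices, $R=tv+t_2v_2+t_3v_3$, where $v$ is the value of the point. In particular, for prices balanced at level $\tau$,
\begin{equation}\label{eq:sign}
R-\tau=t\,(v-\tau).
\end{equation}
\end{lem}
\begin{IEEEproof}
If $\Delta<0$, then $t\ell_1+t_3a=t_2c$ and $t\ell_2+t_2b=t_3d$. If $\Delta>0$, then $t\ell_1+t_2c=t_3a$ and $t\ell_2+t_3d=t_2b$. In both cases the traffic at each relay is balanced, so point-to-point codes in states 2 and 3, pipelined over many blocks, achieve $R$. The same equations cancel the prices in $tv+t_2v_2+t_3v_3$.
\end{IEEEproof}

For $\Delta<0$, label the relays so that $a\ge b$, and set
\begin{equation}\label{eq:prices}
\lambda=\max_{r\ge0}\frac{\psi(r)}{d+r},\qquad q_1=\frac{a-b}{a+c-\lambda(b+d)},\qquad q_2=\lambda q_1.
\end{equation}
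These prices are balanced at the level
\begin{equation}\label{eq:RBC}
R_{\rm BC}=\frac{a(b+c)-\lambda b(a+d)}{a+c-\lambda(b+d)}.
\end{equation}
Since $\max_r[\psi(r)-\lambda r]=\lambda d$, the best point \eqref{eq:bcpt} has value $p_1a+q_2d=R_{\rm BC}$. So $R_{\rm BC}$ is achievable by \eqref{eq:sign}.

For $\Delta>0$, Lemma~\ref{lem:sched} gives the achievable rate
\begin{equation}\label{eq:RMAC}
R_{\rm MAC}=\sup\frac{\Delta R_0+d(b+c)\ell_1+c(a+d)\ell_2}{\Delta+(b+d)\ell_1+(a+c)\ell_2},
\end{equation}
where the supremum is over the points \eqref{eq:macpt} and their mirror images.

\section{Conditions for Optimality}

\subsection{Per-State Power Constraint}

\begin{thm}\label{thm:explicit}
(i) Let $\Delta<0$ and $L=a-b>0$. Then $C=R_{\rm BC}$ if
\begin{equation}\label{eq:ci}
Le^L\ge a+c,\qquad bc\ge L\ln4,\qquad c^2(b+c)\ge8(a+c)\Big(\frac cL+2\Big).
\end{equation}
(ii) Let $\Delta>0$. Then $C=R_{\rm MAC}$ if
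\begin{equation}\label{eq:cii}
S_{13}S_{23}\ge4,\qquad S_{13}\ge a+c,\qquad S_{23}\ge b+d.
\end{equation}
\end{thm}
\begin{IEEEproof}
(i) Use the prices \eqref{eq:prices}. Since $\psi(r)<\min\{r,b\}$ for $r>0$, and $ab<cd$, we have $0<\lambda<b/(b+d)<c/(a+c)$. Therefore
\[
q_1>\frac L{a+c},\qquad\nu=\frac{p_1}{q_1}>\frac cL,\qquad\frac cL-\lambda>\frac cL\cdot\frac{b+c}{a+c}.
\]
The first condition in \eqref{eq:ci} gives $q_1\ge e^{-L}\ge S_{02}/S_{01}$. The third gives \eqref{eq:cond} with $c/L$ in place of $\nu$, and hence with $\nu$ itself, because $\nu(\nu-\lambda)/(\nu+2)$ increases for $\nu>\lambda$. So Lemma~\ref{lem:bc} applies, with $v_1=v_2=v_3=R_{\rm BC}$. The second condition gives
\[
p_2b-q_2d=b-q_1\lambda(b+d)>p_1b>q_1\frac{bc}L\ge(q_1+q_2)\ln2.
\]
Thus $v_4\le v_2$, and $C\le R_{\rm BC}$.

(ii) The prices balanced at level $\tau$ are
\[
p_1=\frac{(b+d)\tau-d(b+c)}\Delta,\qquad p_2=\frac{(a+c)\tau-c(a+d)}\Delta,
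\]
and both increase with $\tau$. We first locate the level $R_{\rm MAC}$.

Suppose, by symmetry, that $c\ge d$. The prices $(p_1,p_2)=(\frac{c-d}{a+c},0)$ are balanced at level $q_1c$, and $V(0)=q_1\Sigma_0+p_1d>q_1c$. By \eqref{eq:sign}, $R_{\rm MAC}$ exceeds this level. The supremum in \eqref{eq:RMAC} is therefore attained, since as $\rho\to1$ the ratio tends to a level at which one price vanishes.

Next, the prices $(p_1,p_2)=(\frac c{a+c},\frac d{b+d})$ are balanced at level $q_1c+q_2d$. The condition $S_{13}S_{23}\ge4$ means that $C_{123}\le c+d$. By \eqref{eq:star} or its mirror image, every point has value below this level, so $R_{\rm MAC}$ does not exceed it.

At level $\tau=R_{\rm MAC}$ we thus have $0<p_1\le\frac c{a+c}$ and $0<p_2\le\frac d{b+d}$. It follows that $p_1+p_2<1$, since $\Delta>0$, and that $p_1a+p_2b\le p_1a+q_2d=\tau$. Relabel the relays so that $p_1\ge p_2$. By \eqref{eq:sign}, $V(\rho)\le\tau=p_2b+q_1c$ for all $\rho\in[0,1)$. Taking $\rho=0$ and using $d\ge\Sigma_0-c$ gives
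\[
p_2(b+d)\ge q_1(\Sigma_0-c)+p_1d\ge\Sigma_0-c\ge\frac{S_{23}}{1+S_{13}+S_{23}}.
\]
Hence $p_2(1+S_{13}+S_{23})\ge1$ by \eqref{eq:cii}. Lemma~\ref{lem:mac} applies, and every $v_k$ is at most $R_{\rm MAC}$.
\end{IEEEproof}

These conditions hold at practical SNRs. For example, $(S_{01},S_{02},S_{13},S_{23})=(20,20,10,10)$~dB satisfies \eqref{eq:cii}. The channel $(30,10,30,30)$~dB satisfies \eqref{eq:ci}. Its capacity is $4.83$ nats, while successive relaying achieves $4.65$ nats.

\begin{thm}\label{thm:main}
Let $C_{\min}\ge3\sqrt{C_{\max}}$, and label the relays so that $a\ge b$. Then
\[
C=\begin{cases}
R_{\rm BC}&\text{if }\Delta<0\text{ and }a-b\ge\ln C_{\max},\\
a(b+c)/(a+c)&\text{if }\Delta=0,\\
R_{\rm MAC}&\text{if }\Delta>0.
\end{cases}
\]
For $T\ge1$, the vectors $(a,b,c,d)\in(0,T]^4$ that this statement does not cover fill at most a fraction $12/\sqrt T+2(\ln T)/T$ of the cube.
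\end{thm}
\begin{IEEEproof}
The case $\Delta=0$ is \cite[Theorem 1]{BMK08}. The hypothesis implies $C_{\min}\ge9$.

If $\Delta<0$, then $L\ge\ln C_{\max}>2$, so $Le^L\ge2C_{\max}\ge a+c$. Moreover, $bc\ge9C_{\max}\ge L\ln4$. Finally, $c(b+c)\ge18C_{\max}\ge9(a+c)$ and $c\ge c/L+2$. Thus \eqref{eq:ci} holds.

If $\Delta>0$, then $S_{13}=e^c-1\ge c+c^2/2\ge c+a$, and likewise $S_{23}\ge d+b$. Thus \eqref{eq:cii} holds.

A vector that is not covered has a coordinate below $3\sqrt T$, or has $|a-b|<\ln T$. This gives the volume bound.
\end{IEEEproof}

In the range covered, the condition of \cite{BMK08} is therefore necessary as well as sufficient.

\begin{cor}
Under the hypotheses of either part of Theorem~\ref{thm:explicit}, $C$ is strictly above the rate of successive relaying and strictly below the cut-set bound \eqref{eq:cut}.
\end{cor}
\begin{IEEEproof}
By flow conservation, the rate of successive relaying is at most the level of any balanced prices in $[0,1]^2$. For $\Delta>0$, we found such a level below $R_{\rm MAC}$ in the proof of Theorem~\ref{thm:explicit}. For $\Delta<0$, take $q_1=L/(a+c)$ and $q_2=0$. The level is $p_1a$, and the points \eqref{eq:bcpt} with $r>0$ have larger value.

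Now apply the formulas of Lemma~\ref{lem:sched} to the triple $(C_{012},C_{012}-b,b)$ if $\Delta<0$. If $\Delta>0$, apply them to $(C_{123},C_{123}-d,d)$, with the relays labeled so that $p_1\ge p_2$ at level $C$. The resulting $R$ is at most each term of \eqref{eq:cut}, because $C_{012}\le a+b$ and $C_{123}\le c+d$, respectively. At level $C$, the best operating point has value $C$, and the triple has a strictly larger value. This follows from $q_1\psi(r)-q_2r<(q_1-q_2)b$ in the first case and from \eqref{eq:star} in the second. So $R>C$ by \eqref{eq:sign}.
\end{IEEEproof}

The strip excluded in Theorem~\ref{thm:main} has the correct width to first order.

\begin{prop}\label{prop:strip}
Fix $K\ge1$. Suppose that $\Delta<0$, that $C_{\max}\le KC_{\min}$, and that $C_{\min}$ is sufficiently large in terms of $K$. If $0\le a-b\le\ln C_{\max}-3\ln\ln C_{\max}$, then $C>R_{\rm BC}$.
\end{prop}
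\begin{IEEEproof}
Put $L=a-b$. The maximizing $r$ in \eqref{eq:prices} satisfies $\psi'(r)=\lambda$, that is, $e^{\psi(r)}=(1-\lambda)(1+S_{02})$. Let $\epsilon=(e^{\psi(r)}-1)/(2S_{01})\le1/2$. Since $1-\lambda\ge1/(1+K)$, we have $\epsilon=\Theta(e^{-L})$.

Let relay 1 also use a Gaussian quantizer, with $I(Y_1;\hat Y_1|X_0)=\ln(1/\epsilon)$, and let it bin its description against that of relay 2. This standard scheme \cite{SSSK} gives the operating point
\[
R_0=\ln\big(1+(1+\epsilon)S_{01}\big)\ge a+\epsilon/4,\qquad\ell_1=R_0-\psi(r)+\ln(1/\epsilon),\qquad\ell_2=r.
\]
At the prices \eqref{eq:prices}, its value exceeds $R_{\rm BC}$ by at least $p_1[\epsilon/4-(L/c)\ln(1/\epsilon)]$. The first term in the bracket is $\Omega(\ln^3C_{\max}/C_{\max})$ and the second is $O(\ln^2C_{\max}/C_{\max})$. Now apply \eqref{eq:sign}.
\end{IEEEproof}

\subsection{Average Power Constraint}

An \emph{action} is state 2, state 3, or an operating point, used with node powers $\bpi=(\pi_0,\pi_1,\pi_2)$, so that the SNRs become $\pi_iS_{ij}$. The operating points allowed are \eqref{eq:bcpt} if $\Delta<0$, and \eqref{eq:macpt} with their mirror images if $\Delta>0$. Here $\Delta$, like $a,b,c,d$ below, refers to unit powers.

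A finite time-sharing of actions is \emph{feasible} if every node has mean power at most one and the relays can handle their traffic. For $\Delta<0$, this means that the outgoing capacity of each relay covers what it has to forward, and the rate is the mean amount sent by the source. For $\Delta>0$, it means that the incoming capacity of each relay covers what it needs, and the rate is the mean amount delivered. Let $R_{\rm av}$ be the supremum of the feasible rates. It is achievable as in Lemma~\ref{lem:sched}.

\begin{thm}\label{thm:avg}
Let $S_{ij}=g_{ij}P^{\alpha_{ij}}$ with fixed $g_{ij},\alpha_{ij}>0$. Suppose that either $\alpha_{01}\alpha_{02}<\alpha_{13}\alpha_{23}$ and $\alpha_{01}\ne\alpha_{02}$, or $\alpha_{01}\alpha_{02}>\alpha_{13}\alpha_{23}$ and $\alpha_{13}\ne\alpha_{23}$. Then $C_{\rm av}=R_{\rm av}$ for all sufficiently large $P$.
\end{thm}
\begin{IEEEproof}
Label the relays so that $a>b$ in the first case and $c>d$ in the second. Define reference prices in the two cases by
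\[
\bar q_1=\frac{a-b}{a+c-b},\quad\bar q_2=\frac{b\,\bar q_1}{b+d}\qquad\text{and}\qquad
\bar p_1=\frac{c-d}{a+c-d},\quad\bar p_2=\frac{d\,\bar p_1}{b+d}.
\]
They are balanced, say at level $\bar\tau$, and they converge to a point of $(0,1)^2$ as $P\to\infty$. At these prices every action has value at most $\bar\tau+\ln4+\sum_j\ln(1+\pi_j)$. This follows from $\psi(r)\le\min\{r,b\}$ in the first case, and from \eqref{eq:star} and $C_{123}\le c+\ln4$ in the second. Hence $R_{\rm av}\le\bar\tau+O(1)$.

Call the unit-power point with $r=b$, or with $\rho=0$, the reference point. Its value is $\bar\tau+O(1)$, so its rate in Lemma~\ref{lem:sched} is also $\bar\tau+O(1)$. Its three time fractions are bounded away from zero.

The program defining $R_{\rm av}$ is linear in the time-sharing weights. It is strictly feasible: alternate states 2 and 3 at half power, with the source silent in the first case and the relays silent in the second. Lagrange duality therefore gives prices, a number $\tau$ and multipliers $\gamma_j\ge0$ such that every action has value
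\begin{equation}\label{eq:dual}
v\le\tau+\sum_j\gamma_j\pi_j,\qquad\text{and}\qquad R_{\rm av}=\tau+\sum_j\gamma_j.
\end{equation}

At unit powers, $v_2$, $v_3$ and the value of the reference point are at most $R_{\rm av}$. By Lemma~\ref{lem:sched}, their weighted mean is $\bar\tau+O(1)$. So each of them is $\bar\tau+O(1)$. The equations for $v_2$ and $v_3$ in terms of the prices have determinant of size $|\Delta|=\Theta(\ln^2P)$. Thus the prices are within $O(1/\ln P)$ of the reference prices.

Halving the powers lowers $v_2$ by $O(1)$, so \eqref{eq:dual} gives $\sum_j\gamma_j=O(1)$ and $\tau=\bar\tau+O(1)$. Raising one $\pi_j$ to a large enough constant lifts $v_2$ or $v_3$ above $R_{\rm av}+1$, so each $\gamma_j$ is bounded away from zero. In particular,
\begin{equation}\label{eq:log}
\ln(1+\pi_j)\le\gamma_j\pi_j+O(1)\quad\text{uniformly in }\pi_j\ge0.
\end{equation}

Now take any code, and let $\bpi$ denote its mean powers in a given state $k$. It suffices to obtain \eqref{eq:form} with $v_k\le\tau+\sum_j\gamma_j\pi_j$ in every state, since summing then gives $I(W;\bY_3)\le nR_{\rm av}$. For states 2 and 3, this is \eqref{eq:dual}.

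In the first case we use Lemma~\ref{lem:bc}. Here $S_{02}/S_{01}\to0$, and $\nu-\lambda$ has a positive limit. If $\pi_0\ge1/S_{02}$ in state 1, then $L\ge\ln(S_{01}/2S_{02})\to\infty$. The hypotheses then hold, and $v_1$ is the value of an action. If $\pi_0<1/S_{02}$, we apply the lemma with the larger power $1/S_{02}$ and get $v_1\le p_1(a-b)+O(1)\le\tau$. At unit powers, $v_4=\tau-\bar p_1b+O(1)$. By \eqref{eq:log}, this margin covers all powers in state 4.

In the second case we use Lemma~\ref{lem:mac}. The limiting prices satisfy $p_1>p_2$, and also $p_1+p_2<1$ because $(c-d)d<a(b+d)$. By continuity, we may take the powers in state 4 to be positive. If $p_2(1+\pi_1S_{13}+\pi_2S_{23})\ge1$, then $v_4$ is the value of an action. Otherwise we raise the powers until equality holds, and get $v_4=O(1)\le\tau$. At unit powers, $v_1=\tau-\bar q_1d+O(1)$. By \eqref{eq:log}, this margin covers all powers in state 1.
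\end{IEEEproof}

\section{Conclusion}

For fixed schedules and a per-state power constraint, the exact capacity of the half-duplex diamond channel has been extended from the surface $C_{01}C_{02}=C_{13}C_{23}$ to all but a vanishing fraction of channels at high SNR. With power control, the same schemes are optimal under average power constraints, for generic SNR exponents and large power.

The capacity remains open at general low SNR, and in the strip $|C_{01}-C_{02}|<\ln C_{\max}$ with $\Delta<0$ wherever \eqref{eq:ci} fails. This strip eventually contains every channel with fixed gains and $\Delta<0$ whose nodes share a growing power. Schedules that themselves carry information have not been treated.

\end{document}
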